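# Two Critical Discount Factors for Minimax Q-Learning with Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax Q-learning with a neural network is known to have $\tilde{\mathcal O}(\epsilon^{-1})$ sample complexity under a regularity assumption on the learning policies. We determine what happens when this assumption fails. Let $p$ and $q$ be the smallest action probabilities of the two players. Convergence on all games has critical discount factor $\sqrt{pq}$, while boundedness has the larger critical discount factor $\sqrt{\min\{p,q\}}$. The interval between them is empty for a single agent. Inside it, the projected Bellman equation with linear features always has a solution, but finding one is PPAD-hard. We also extend the $\tilde{\mathcal O}(\epsilon^{-1})$ complexity into this interval, up to a sharp threshold determined by the optimal stage games. For random games with $n$ actions per player, this threshold is $1/n$ for the pure max–min backup and $(1-o(1))/\sqrt n$ for the mixed backup.

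## 1 Introduction

Minimax Q-learning (Littman, 1994) solves a two-player zero-sum Markov game by bootstrapping from the value of a matrix game at the next state. In large games it is combined with function approximation and trained on data from fixed learning policies. Such off-policy updates can diverge, even for one agent with linear features (Baird, 1995; Tsitsiklis & Van Roy, 1996).

For a single agent, many convergence proofs exclude divergence through a condition of Melo et al. (2008), which compares the feature covariance under the learning policy with that under greedy actions. Xu & Gu (2020) carried this condition to deep networks. Chen et al. (2022) observed that, for a complete feature basis, a condition of this type requires $\gamma^2<1/|\mathcal A|$. Lee & Lim (2026) study linear Q-learning as a switching system.

A second line of work asks only for boundedness. Meyn (2024) and Liu et al. (2025) prove it when the learning policy follows the current estimate, and Mehta & Meyn (2026) show that convergence can still fail. These results concern one agent and adaptive policies.

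For games, Fan et al. (2020) analyze a fitted method that solves a regression problem at every iteration. The strongest result we know for the single-loop neural method is due to Ke, Wen & Zhang (2024). They obtain an $\tilde{\mathcal O}(\epsilon^{-1})$ sample complexity under a two-player version of the covariance condition. For an overparameterized network and uniform play over $n$ actions each, their condition amounts to $\gamma<1/n$, exactly as for one agent with $n^2$ actions. This suggests a question:

> *Does the opposition between the two players make minimax Q-learning stable beyond this regularity condition, and if so, how far?*

The answer rests on a simple asymmetry. Changing one entry can change the value of a matrix game, but making the value large requires changing as much as a whole row or column. Our contributions are as follows; see also Table 1.

- We introduce the *pivotal mass* $\kappa(Q^*)\in[pq,\min\{p,q\}]$ and prove an $\tilde{\mathcal O}(\epsilon^{-1})$ complexity whenever $\gamma^2<\kappa(Q^*)$. The same theorem bounds the long-run values on every game when $\gamma^2<\min\{p,q\}$, independently of the projection radius.
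- We show that both thresholds are sharp, for linear features and for wide networks of any depth.
- We show that the projected Bellman equation passes from tractable to PPAD-hard at $\gamma^2=pq$. Above $\gamma^2=\min\{p,q\}$, even its solvability is NP-hard to decide.

| | $\gamma^2<pq$ | $pq<\gamma^2<\min\{p,q\}$ | $\gamma^2>\min\{p,q\}$ |
|---|---|---|---|
| Ke et al. (2024), overparameterized case | converges | not covered | not covered |
| Convergence (ours) | always | if $\gamma^2<\kappa(Q^*)$, sharp | can fail |
| Boundedness (ours) | always | always | can fail |
| Linear projected fixed point (ours) | polynomial time | exists, PPAD-hard | existence NP-hard |

*Table 1. The three regimes. For a single agent $q=1$, and the middle regime is empty.*

Several tools are borrowed. The smallest nonzero covariance eigenvalue is used as in Ke et al. (2024). Our counterexamples iterate the feature-doubling example of Tsitsiklis & Van Roy (1996), and large errors near a singular fixed point were exhibited by Kolter (2011). The hardness proof uses the normal map of Robinson (1992). The role of rows and columns parallels the unilateral coverage condition of Cui & Du (2022) for offline games.

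## 2 Preliminaries

Consider a finite game $(\mathcal S,\mathcal A_1,\mathcal A_2,\mathbb P,r,\gamma)$ with at least two actions per player. Write $x=(s,a,b)$, and let $Q(s)$ be the matrix $Q(s,\cdot,\cdot)$. We study two backups,
$$V_{\rm pure}(G)=\max_a\min_b G_{ab},\qquad V_{\rm mix}(G)=\max_\xi\min_\zeta \xi^\top G\zeta,$$
where $\xi,\zeta$ are probability vectors. Ke et al. use the first and Littman uses the second. Statements about $V$ apply to both.

Each backup is monotone and satisfies $V(cG+c')=cV(G)+c'$ for $c\ge0$ and $c'\in\mathbb R$. Hence it is 1-Lipschitz in the maximum norm. Let $Q^*$ be the fixed point of
$$\mathcal HQ(x)=r(x)+\gamma\,\mathbb E[V(Q(s'))\mid x].$$

**Assumption 2.1.** The players sample independently from state-independent policies $\pi_1,\pi_2$ with full support. The resulting state chain is irreducible and aperiodic.

Label the actions so that $p=\pi_1(1)$ and $q=\pi_2(1)$ are the smallest probabilities. Let $\mu$ be the stationary law of $x$ and $\|\cdot\|_\mu$ its $L^2$ norm. For a matrix $f$, set $\|f\|_\pi^2=\sum_{a,b}\pi_1(a)\pi_2(b)f_{ab}^2$.

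The network has depth $L$ and width $m$:
$$x^{(0)}=\phi(x),\qquad x^{(l)}=m^{-1/2}\sigma(W_lx^{(l-1)}),\qquad Q(x;\theta)=\mathbf b^\top x^{(L)}.$$
The weights $\theta=(W_1,\dots,W_L)$ start at a standard Gaussian $\theta^0$, and $\mathbf b$ is a fixed vector of independent random signs. This is the usual tangent-kernel scaling. We omit a further output factor $m^{-1/2}$ displayed by Ke et al., which would make the kernel vanish as $m\to\infty$.

**Assumption 2.2.** The activation $\sigma$ is nonconstant, $\sigma$ and $\sigma'$ are Lipschitz, and $\|\phi(x)\|=1$.

Let $S_\omega$ be the Euclidean ball of radius $\omega$ around $\theta^0$. Along one trajectory, minimax neural Q-learning performs
$$\theta^{t+1}=\Pi_{S_\omega}\big(\theta^t+\eta_t\Delta_t\nabla Q(x_t;\theta^t)\big),\qquad \Delta_t=r(x_t)+\gamma V(Q(s_{t+1};\theta^t))-Q(x_t;\theta^t).\tag{1}$$

## 3 Convergence and Boundedness of Minimax Neural Q-Learning

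### 3.1 Basic Settings and the Pivotal Mass

Define the tangent features $\psi(x)=\nabla Q(x;\theta^0)$, their covariance $\Sigma_\pi=\mathbb E_\mu[\psi\psi^\top]$, and the linearized class
$$\mathcal F_{\omega,m}=\{\widehat Q_w=Q(\cdot\,;\theta^0)+\langle\psi,w\rangle:\ \|w\|\le\omega\}.$$
The linearization error $\ell_m=\sup_{x,\,\theta\in S_\omega}\|\nabla Q(x;\theta)-\psi(x)\|$ is $\tilde{\mathcal O}(m^{-1/2})$ with high probability (Appendix C).

Assumption 4.1 of Ke et al. requires $(1-\nu)^2\Sigma_\pi\succeq\gamma^2\Sigma_\pi^*(\theta_1,\theta_2)$ for all $\theta_1,\theta_2$, with $\nu\in(0,1)$. Here $\Sigma^*_\pi$ is the second moment of $\psi$ at one action pair per state, assembled from the max–min actions of $\langle\psi,\theta_1\rangle$ and $\langle\psi,\theta_2\rangle$.

When the vectors $\psi(x)$ are linearly independent, this assumption is equivalent to $\gamma^2<pq$. It is sufficient that $\gamma^2<pq$, because every pair has probability at least $pq$. For necessity, let $\theta_1=\theta_2$ produce a strict saddle point at $(s,1,1)$, and test the inequality on a vector that represents the indicator of that triple.

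We replace this condition by one that depends on a single reference function.

**Definition 3.1.** The pivotal mass of a matrix $G$ is
$$\kappa(G)=\inf_{f:\,V(G+f)\ne V(G)}\frac{\|f\|_\pi^2}{(V(G+f)-V(G))^2}.$$
For a function $\bar Q$, let $\kappa(\bar Q)=\min_s\kappa(\bar Q(s))$.

The pivotal mass is unchanged by positive scaling and by adding a constant.

**Proposition 3.2.** Every matrix $G$ satisfies
$$pq\le\kappa(G)\le\kappa(0)=\min\{p,q\},$$
and $\kappa(G)=pq$ if $G$ has a strict saddle point at $(1,1)$. Moreover, for all $Q$ and $\bar Q$,
$$\|\mathcal HQ-\mathcal H\bar Q\|_\mu\le\frac{\gamma}{\sqrt{\kappa(\bar Q)}}\|Q-\bar Q\|_\mu.\tag{2}$$

*Proof.* The lower bound follows from $|V(G+f)-V(G)|\le\max|f_{ab}|\le\|f\|_\pi/\sqrt{pq}$. A small perturbation of a strict saddle entry at $(1,1)$ attains it. Replacing $f$ by $tf$ and letting $t\to\infty$ gives $\kappa(G)\le\kappa(0)$.

Since $V_{\rm pure}\le V_{\rm mix}$, Jensen's inequality gives
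$$-\frac{\|f\|_\pi}{\sqrt q}\le\sum_a\pi_1(a)\min_bf_{ab}\le V(f)\le\max_a\sum_b\pi_2(b)f_{ab}\le\frac{\|f\|_\pi}{\sqrt p}.$$
The indicator of the first row attains the right end. The negative indicator of the first column attains the left end. Thus $\kappa(0)=\min\{p,q\}$.

Finally, Jensen's inequality and stationarity bound the squared left side of (2) by $\gamma^2\mathbb E_{s\sim\mu}(V(Q(s))-V(\bar Q(s)))^2$. Apply Definition 3.1 at each state. ∎

### 3.2 An Improved Range of Discount Factors

For a reference function $\bar Q$, define
$$\mathcal E(\bar Q)=\|\mathcal H\bar Q-\bar Q\|_\mu+\min_{Q\in\mathcal F_{\omega,m}}\|Q-\bar Q\|_\mu .$$

**Theorem 3.3.** Condition on an initialization for which $|Q(x;\theta^0)|+\|\psi(x)\|\le C_0$ for all $x$, $\ell_m\le1$, and every nonzero eigenvalue of $\Sigma_\pi$ is at least $\lambda_0>0$. Suppose that $\nu=1-\gamma/\sqrt{\kappa(\bar Q)}>0$. Set $\eta_t=2/(\nu\lambda_0(t+t_0))$ with $t_0\ge1$. Then, for $T\ge2$,
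$$\frac1T\sum_{t<T}\mathbb E\|Q(\cdot\,;\theta^t)-\bar Q\|_\mu^2\le\frac{9\,\mathcal E(\bar Q)^2}{\nu^2}+CR_T,\qquad \mathbb E\|Q(\cdot\,;\theta^T)-\bar Q\|_\mu^2\le C\big(\mathcal E(\bar Q)^2+R_T\big),$$
where $R_T=T^{-1}\log T+\ell_m+\ell_m^2\log^2T$. The constant $C$ depends only on the game, the policies, $C_0,\omega,\lambda_0,\nu$ and $t_0$.

Two choices of $\bar Q$ give the two thresholds.

- For $\bar Q=Q^*$, the quantity $\mathcal E(Q^*)$ is the approximation error. Whenever $\gamma^2<\kappa(Q^*)$, we reach squared error $\mathcal O(\mathcal E(Q^*)^2+\epsilon)$ with $\tilde{\mathcal O}(\epsilon^{-1})$ samples and width $\tilde{\mathcal O}(\epsilon^{-2})$.
- For $\bar Q=0$, we have $\mathcal E(0)\le\|r\|_\mu+\|Q(\cdot\,;\theta^0)\|_\mu$. Whenever $\gamma^2<\min\{p,q\}$, the rewards and the initial output control the time-averaged values, with a leading term independent of $\omega$.

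The next theorem shows that, for typical large games, the two backups lie at opposite ends of the interval in Proposition 3.2.

**Theorem 3.4.** Let both players sample uniformly from $n$ actions. Fix $|\mathcal S|$, take any transition kernels and any discount factors $\gamma\le1/2$, and then draw the rewards independently from $\mathcal N(0,1)$. For $V_{\rm pure}$, $\kappa(Q^*)=n^{-2}$ almost surely. For $V_{\rm mix}$, $n\,\kappa(Q^*)\to1$ in probability as $n\to\infty$.

With the mixed backup, Theorem 3.3 therefore covers $\gamma=c/\sqrt n$ for every fixed $c<1$, with probability tending to one. Both theorems are proved in Appendix A.

## 4 Minimax Q-Learning beyond the Thresholds

We begin with linear features $z(x)\in\mathbb R^d$ and $Q_u=\langle z,u\rangle$. For a transition $y=(x,s')$, let
$$\Delta(u,y)=r(x)+\gamma V(Q_u(s'))-Q_u(x),\qquad F(u)=\mathbb E[\Delta(u,y)z(x)],$$
with the expectation taken in stationarity. The mean dynamics are $\dot u=F(u)$. The zeros of $F$ are the solutions of the projected Bellman equation $Q_u=\Pi\mathcal HQ_u$, where $\Pi$ is the $L^2(\mu)$ projection onto the linear class.

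The component of $u$ orthogonal to all features is constant along these dynamics. By (2),
$$\langle u,F(u)\rangle\le\|r\|_\mu\|Q_u\|_\mu-\big(1-\gamma/\sqrt{\kappa(0)}\big)\|Q_u\|_\mu^2,$$
so all solutions are bounded if $\gamma^2<\min\{p,q\}$. If $Q^*=Q_{u^*}$ and $\gamma^2<\kappa(Q^*)$, the same computation around $u^*$ gives $Q_u\to Q^*$.

Neither condition can be relaxed. Say that a game has *type $G$* if every $Q^*(s)$ has the form $c_sG+c_s'$ with $c_s\ge0$. Such a game has $\kappa(Q^*)\ge\kappa(G)$.

**Theorem 4.1.** Fix any learning policies and any matrix $G$.

(a) If $\kappa(G)<\gamma^2<\min\{p,q\}$, there is a game of type $G$ with two features that represent $Q^*$ exactly, in which the mean dynamics started at $0$ satisfy $\liminf\|Q_u-Q^*\|_\mu>0$.

(b) If $\gamma^2>\min\{p,q\}$, there is a game with zero rewards and one feature in which the mean dynamics diverge exponentially from every $u>0$.

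Thus $\sqrt{\kappa(G)}$ is the critical discount factor for games of type $G$. Overparameterization and projection do not move either threshold.

**Theorem 4.2.** Fix $L$, $\sigma$, $C_1>0$ and $\delta\in(0,1)$. Take $\bar Q=Q^*$ under the hypothesis of Theorem 4.1(a), and $\bar Q=0$ under that of Theorem 4.1(b). There exist a game, of type $G$ in case (a), distinct unit inputs $\phi(x)$, and constants $\omega,m_0,A_0>0$ with the following property. For every $m\ge m_0$ and all nonincreasing step sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2\le A_0$, iteration (1) satisfies
$$\liminf_{t\to\infty}\|Q(\cdot\,;\theta^t)-\bar Q\|_\mu\ge C_1\mathcal E(\bar Q)+1$$
with probability at least $1-\delta$.

This covers $\eta_t=c/(t+t_0)$ for any $c>0$ and large $t_0$. One might hope to solve the projected Bellman equation by another algorithm. For general linear features, the same two thresholds are also computational barriers.

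**Theorem 4.3.** Fix rational $\gamma,\pi_1,\pi_2$. The input consists of a rational game, rational features, and an accuracy $\epsilon$ written in binary.

(i) If $\gamma^2<pq$, a point with $\|F(u)\|\le\epsilon$ can be found in polynomial time.

(ii) If $pq<\gamma^2<\min\{p,q\}$, then $F$ always has a zero, but finding a point with $\|F(u)\|\le\epsilon$ is PPAD-hard.

(iii) If $\gamma^2>\min\{p,q\}$, deciding whether $F$ has a zero is NP-hard.

In (ii), the projected fixed points of one zero-sum game encode the Nash equilibria of a general-sum game with many players. The difficulty comes from the projection, since value iteration approximates $Q^*$ itself in polynomial time. Appendix B proves the three theorems.

## 5 Conclusion

For overparameterized networks, the minimax regularity assumption marks the exact worst-case boundary of convergence. Boundedness extends further because the players oppose each other, and the mixed backup converts almost all of this extra range into convergence on random games. Our negative results are worst-case statements over transitions and features, so a particular instance may converge above its threshold. We have not treated discount factors exactly equal to a threshold.

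## A Details of Section 3

### A.1 Proof of Theorem 3.3

Write $\mathcal E=\mathcal E(\bar Q)$, $w_t=\theta^t-\theta^0$ and $Y_t=(x_t,s_{t+1})$. Let $Q^\circ=\widehat Q_{w^\circ}$ be the projection of $\bar Q$ onto the convex set $\mathcal F_{\omega,m}$. We may take $w^\circ$ in the range of $\Sigma_\pi$, with $\|w^\circ\|\le\omega$.

Let $g(w,y)$ be the update direction in (1) with the network replaced by $\widehat Q_w$. Its stationary mean is $\bar g(w)=\mathbb E_\mu[(\mathcal H\widehat Q_w-\widehat Q_w)\psi]$. On the ball, $g$ is bounded and Lipschitz. It differs from the actual direction by at most $C\ell_m$, because $|Q-\widehat Q|\le\omega\ell_m$.

**Drift.** Put $D=\|\widehat Q_w-Q^\circ\|_\mu$ and decompose
$$\mathcal H\widehat Q_w-\widehat Q_w=(\mathcal H\widehat Q_w-\mathcal H\bar Q)+(\mathcal H\bar Q-\bar Q)+(\bar Q-Q^\circ)-(\widehat Q_w-Q^\circ).$$
Take the inner product with $\widehat Q_w-Q^\circ$. The third term contributes a nonpositive amount by the projection property. Using (2) for the first term,
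$$2\langle\bar g(w),w-w^\circ\rangle\le-2\nu D^2+2\mathcal ED\le-\nu D^2+\mathcal E^2/\nu.$$
Let $a_t=\|w_t-w^\circ\|^2$, let $D_t$ be $D$ at $w_t$, and let $\chi_t=2\langle g(w_t,Y_t)-\bar g(w_t),w_t-w^\circ\rangle$. Since the projection is nonexpansive,
$$a_{t+1}\le a_t+\eta_t\big(-\nu D_t^2+\mathcal E^2/\nu+\chi_t+C\ell_m+C\eta_t\big).\tag{3}$$

**Kernel component.** As $\mu$ has full support, $g$ lies in the range of $\Sigma_\pi$. The projection multiplies $w$ by a scalar in $(0,1]$. Hence, for $t\le T$, the kernel component of $w_t$ has norm at most $C\ell_m\sum_{k<t}\eta_k\le C\ell_m\log T$. It follows that
$$D_t^2\ge\lambda_0a_t-C\ell_m^2\log^2T.$$

**Summation.** Apply this to half of the term $\nu D_t^2$ in (3) and divide by $\eta_t$:
$$\frac{\nu\lambda_0}2\big[(t+t_0)a_{t+1}-(t+t_0-1)a_t\big]+\frac\nu2D_t^2\le\frac{\mathcal E^2}\nu+\chi_t+C(\eta_t+\ell_m+\ell_m^2\log^2T).$$
Lemma C.1 gives $\sum_{t<T}\mathbb E\chi_t\le C\log T$. Summing over $t<T$ therefore yields
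$$\lambda_0\mathbb Ea_T+\frac1T\sum_{t<T}\mathbb ED_t^2\le\frac{2\mathcal E^2}{\nu^2}+CR_T.$$
Both claims follow from $\|Q(\cdot\,;\theta^t)-\bar Q\|_\mu^2\le3(D_t^2+\mathcal E^2+\omega^2\ell_m^2)$ and $D_T^2\le C_0^2a_T$. ∎

### A.2 Proof of Theorem 3.4

**Pure backup.** If $G$ has distinct entries, a small change in the max–min entry changes $V(G)$ by the same amount, so $\kappa(G)=n^{-2}$. Tables with a tie form a Lebesgue null set. The rewards that produce them form its image under the Lipschitz map $Q\mapsto Q-\gamma\mathbb E[V(Q(s'))\mid\cdot\,]$, which is also null.

**Mixed backup.** Let $\alpha=n^{-1/3}$ and $c^-=\max\{-c,0\}$. With probability tending to one, each matrix $R=r(s)$ and $R=-r(s)^\top$ has all row means in $[-\alpha,\alpha]$ and satisfies
$$\frac1n\sum_b(\xi^\top R)_b^-\ge\frac{\|\xi\|_2}{\sqrt{2\pi}}-\alpha\quad\text{for every probability vector }\xi.\tag{4}$$
Indeed, the left side has mean $\|\xi\|_2/\sqrt{2\pi}$. By symmetrization and contraction (Ledoux & Talagrand, 1991), its expected maximal deviation is at most $4\,\mathbb E\|n^{-1}\sum_b\pm R_{\cdot b}\|_\infty=\mathcal O(\sqrt{\log n/n})$, with independent random signs. Markov's inequality gives (4).

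On this event, uniform strategies show that $|V(r(s))|\le\alpha$. Thus $\|Q^*-r\|_\infty\le\gamma(\alpha+\|Q^*-r\|_\infty)$, and so $\|Q^*-r\|_\infty\le\alpha$. Each $G=Q^*(s)$ therefore has the preceding properties with $2\alpha$ in place of $\alpha$.

Suppose $t=V(G+f)-V(G)>0$, and put $\varphi=\|f\|_F/\sqrt n=\sqrt n\|f\|_\pi$. The uniform column strategy gives $t\le\varphi+4\alpha$. If $\varphi\ge n^{-1/4}$, this is at most $(1+o(1))\varphi$.

Otherwise, let $\xi$ be an optimal row strategy for $G+f$, and $\zeta$ an optimal column strategy for $G$. Since $(\xi^\top G)_b\ge V(G)-|(\xi^\top f)_b|$, the average of $(\xi^\top G)_b^-$ is at most $2\alpha+\varphi$. By (4), $\|\xi\|_2=\mathcal O(n^{-1/4})$. Similarly, $(G\zeta)_a\le2\alpha$ for all $a$ gives $\|\zeta\|_2=\mathcal O(\alpha)$. Hence
$$t\le\xi^\top f\zeta\le\|\xi\|_2\|\zeta\|_2\sqrt n\,\varphi=\mathcal O(n^{-1/12})\varphi.$$
Negative $t$ is handled by passing to $-G^\top$. So $\kappa(G)\ge(1-o(1))/n$, while Proposition 3.2 gives $\kappa(G)\le1/n$. ∎

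## B Details of Section 4

### B.1 Building Games from Modules

Every game below has a root state $o$ with zero features and rewards. Regardless of the actions, the chain either stays at $o$, with positive probability, or enters one of finitely many *modules*. A module is an acyclic set of states leading back to $o$. Its *field* is the expected sum of $\Delta(u,y)z(x)$ over one passage.

By the renewal-reward formula, $F$ equals $\mu(o)$ times the sum of the module fields weighted by their entry probabilities. Thus any nonnegative combination of module fields is the mean field of a game, up to a positive factor that we suppress. We use two basic modules.

A **source** $(z,\rho)$ is one state at which every action pair has feature $z$ and reward $\rho$. Its field is $(\rho-\langle z,u\rangle)z$.

A **cascade** is specified by a matrix $G$, a matrix $f$ whose nonzero entries have a common sign $\varsigma$, a shift $t_*$, a coordinate $j\ge1$, and a depth $K$. We require $0<\|f\|_\pi<\gamma$ and fix a rational $\lambda\in(1/\gamma,1/\|f\|_\pi)$. The states are words of length less than $K$ in the action pairs. Play starts at the empty word, appends the pair played, and returns to $o$ after $K$ moves. Define scales by
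$$c(\emptyset)=1,\qquad c(s\cdot(a,b))=\lambda|f_{ab}|\,c(s).$$
With $e_0,e_1,\dots$ denoting coordinate vectors, set
$$z(s,a,b)=c(s)\big[(G+t_*f)_{ab}\,e_0+f_{ab}\,e_j\big],\qquad r(s,a,b)=c(s)G_{ab}.$$
If $G=0$ and $t_*=0$, we omit the coordinate $u_0$.

**Lemma B.1.** Let $h(t)=\varsigma V(G+tf)$. When $u_0=1$, the $j$-th component of the cascade's field is
$$S_K\big(\Gamma_Kh(t)-t\big),\qquad t=t_*+u_j,$$
where $S_K=\|f\|_\pi^2\sum_{k<K}(\lambda\|f\|_\pi)^{2k}$ and $\Gamma_K=\gamma\lambda S_{K-1}/S_K$. For large $K$, $1<\Gamma_K<\gamma/\|f\|_\pi$.

*Proof.* We have $Q_u(s)=c(s)(G+tf)$. At a word of length $k$, therefore,
$$\Delta(u,y)\,z_j(x)=c(s)^2f_{ab}^2\big(\gamma\lambda h(t)\mathbf 1_{k<K-1}-t\big).$$
The factor $c(s)^2f_{ab}^2$ has expectation $\|f\|_\pi^2(\lambda\|f\|_\pi)^{2k}$, and summing over $k$ gives the formula. Since $S_K$ increases to a finite limit, $\Gamma_K$ tends to $\gamma\lambda$ from below. ∎

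Unless stated otherwise, we fix such a $K$ and write $S,\Gamma$.

### B.2 Proof of Theorem 4.1

**(a)** Subtract a constant so that $V(G)=0$. Choose $f$ with $\|f\|_\pi<\gamma|V(G+f)|$, and scale $G$ and $f$ together so that $V(G+f)=\varsigma\in\{\pm1\}$. Set the entries of $f$ of sign $-\varsigma$ to zero. By monotonicity, we then have $h(1)\ge1$ and $0<\|f\|_\pi<\gamma$.

Use this cascade with $t_*=1$, $j=1$ and weight 1. Add the sources $(e_0,1)$ and $(-e_0,-1)$, each with weight $N/2$. Together they contribute $N(1-u_0)e_0$.

For $u^*=(1,-1)$, the cascade matrices are $c(s)G$ and have value zero. The source values are $\pm1$, and they cancel in the Bellman equation at the root. Hence $Q^*=Q_{u^*}$, and the game has type $G$. The map $u\mapsto Q_u$ is injective.

On the line $u_0=1$, we have $F_1=S(\Gamma h(1+u_1)-1-u_1)$. This is positive at $u_1=0$, hence also at $u_1=-c_1$ for some $c_1\in(0,1)$. It is negative at some $u_1=c_2>0$, because
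$$\lim_{t\to\infty}\Gamma h(t)/t=\Gamma|V(f)|\le\gamma/\sqrt{\kappa(0)}<1.$$
By continuity, these signs persist for $|u_0-1|\le c_3$, where $c_3\in(0,1)$ does not depend on $N$. For large $N$, the field then points strictly inward on all sides of
$$U=[1-c_3,1+c_3]\times[-c_1,c_2].$$
Starting from $0$, the coordinate $u_0$ reaches $1-c_3/2$ in time $\mathcal O(1/N)$, while $u_1$ moves by $\mathcal O(1/N)$. So the solution enters the interior of $U$ and stays there. Since $u^*\notin U$, the claim follows.

**(b)** Take $G=0$ and $t_*=0$. Let $f$ be the indicator of the first row if $p\le q$, and the negative indicator of the first column otherwise. Then $\|f\|_\pi^2=\min\{p,q\}<\gamma^2$ and $h(t)=t^+:=\max\{t,0\}$. Adding the source $(e_1,1)$ with weight $N\ge0$ gives
$$F(u)=S(\Gamma u^+-u)+N(1-u).\tag{5}$$
For $N=0$, all rewards vanish and $\dot u=S(\Gamma-1)u$ on $u>0$. ∎

### B.3 Proof of Theorem 4.2

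**Step 1: the linear game.** In case (a), use the game and rectangle $U$ of Section B.2. In case (b), use (5) with $N$ slightly above $S(\Gamma-1)$. Its unique zero $u_N=N/(N-S(\Gamma-1))$ is globally attracting. Arrange that $u_N>C_1+3$, and let $U=[u_N-1,u_N+1]$.

Increase the holding probability at the root so that $\tau=1-\mu(o)$ is small. The mean field becomes $\tau\tilde F$, where $\tilde F$ is Lipschitz and independent of $\tau$. In case (a), $Q^*$ is unchanged.

Let $\Phi$ be the flow of $\tilde F$. There is $T_0>0$ such that $\Phi_t(U\cup\{0\})$ lies in the interior of $U$ for all $t\ge T_0$. Choose $B$ so that all these trajectories have norm at most $B-1$ for $t\ge0$. Since $z$ and $\Delta$ vanish on transitions from $o$ to $o$,
$$\mathbb E\|z\|=\mathcal O(\tau),\qquad \mathbb E|\Delta(u,y)|=\mathcal O(\tau)\quad\text{for }\|u\|\le B.\tag{6}$$
Constants in $\mathcal O(\cdot)$ are independent of $\tau$, of $m$, and of the parameter $\alpha$ introduced next.

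**Step 2: the inputs.** Let $\Theta$ be the limiting kernel of Appendix C. For small $\alpha>0$, define the unit vector
$$\phi_\alpha(z)=\Big(\sqrt{1-\alpha^2\|z\|^2/\Theta'(1)},\ \alpha z/\sqrt{\Theta'(1)}\Big).$$
Give $x$ the input $\phi_\alpha(z(x))$, after perturbing each $z(x)$ by at most $\alpha$ to make the inputs distinct.

Let $\psi_z$ be the tangent feature at $\phi_\alpha(z)$, and put $D_z=(\psi_z-\psi_0)/\alpha$. As $m\to\infty$,
$$\langle\psi_z,\psi_{z'}\rangle\to\Theta(1)-\tfrac12\alpha^2\|z-z'\|^2+o(\alpha^2).$$
Thus $\langle D_z,D_{z'}\rangle=\langle z,z'\rangle+o(1)$ and $\langle D_z,\psi_0\rangle=o(1)$. Here and below, $o(1)$ is bounded by a deterministic quantity that vanishes as $\alpha\to0$. These bounds hold for $m\ge m_0(\alpha)$, on an initialization event of probability at least $1-\delta/2$.

Let the columns of $J$ be the vectors $D_{e_i}$ projected orthogonally to $\psi_0$. Expanding squared norms gives
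$$J^\top\psi_0=0,\qquad J^\top J=I+o(1),\qquad\|\psi(x)-\psi_0-\alpha Jz(x)\|\le\alpha\varrho,$$
for a deterministic $\varrho=\varrho(\alpha)>0$ tending to zero.

Multiply the rewards by $1/\alpha$. Set $\omega=\alpha^{-2}\varrho^{-1/2}$, and take $m$ so large that $\omega\ell_m\le1$. For $w=\theta-\theta^0$, define
$$u=\alpha^2J^\top w,\qquad\beta=\alpha\langle\psi_0,w\rangle.$$
The initial outputs are bounded in probability, uniformly in $\alpha$. Hence, uniformly on $S_\omega$, each of $\alpha Q(x;\theta)$, $\alpha\widehat Q_w(x)$ and $\alpha\langle\nabla Q(x;\theta),w\rangle$ equals
$$\beta+Q_u(x)+o(1).\tag{7}$$

**Step 3: the iteration.** Stop the process when $\|u_t\|>B$ or $|\beta_t|>1$. Before this time, $\alpha\Delta_t=\Delta(u_t,Y_t)-(1-\gamma)\beta_t+o(1)$.

For $\eta_t\le1$, (7) shows that the unprojected step increases $\|w\|^2$ by $\mathcal O(\eta_t\alpha^{-2})$. The projection therefore multiplies $w$ by $1-\mathcal O(\eta_t\alpha^{-2}\omega^{-2})=1-\mathcal O(\eta_t\alpha^2\varrho)$. Consequently,
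$$\begin{aligned}u_{t+1}&=u_t+\alpha^2\eta_t\big[(\Delta(u_t,Y_t)-(1-\gamma)\beta_t)\,z(x_t)+o(1)\big],\\ \beta_{t+1}&=\beta_t+\Theta(1)\eta_t\big[\Delta(u_t,Y_t)-(1-\gamma)\beta_t+o(1)\big].\end{aligned}$$
Take $\alpha$ so small that the $o(1)$ terms are at most $\tau^2$. Split the other terms into stationary means and centered noise. Apply Lemma C.1 and Markov's inequality to the stopped process. For small $A_0$, all partial sums of the step-weighted noise are at most $\tau$, with probability at least $1-\delta/2$.

On this event, let $N_t$ be the accumulated noise in the second recursion, and let $c=(1-\gamma)\Theta(1)$. We may assume $c\eta_t\le1$. By (6),
$$\beta_{t+1}-N_{t+1}=(1-c\eta_t)(\beta_t-N_t)+\eta_t\mathcal O(\tau).$$
Since $\beta_0=0$, this gives $\beta_t=\mathcal O(\tau)$. Using (6) again,
$$u_T=\sum_{t<T}\alpha^2\tau\eta_t\big[\tilde F(u_t)+\mathcal O(\tau)\big]+\mathcal O(\tau).$$

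Measure time by $\alpha^2\tau\sum\eta_t$, and divide it into windows of length between $T_0$ and $T_0+1$. By Gronwall's inequality, in each window $u_t$ is within $\mathcal O(\tau)$ of the flow from its position at the start of that window. For small $\tau$, induction shows that every window ends in $U$ and that the process is never stopped. By (7), $\alpha Q(\cdot\,;\theta^t)$ eventually stays within $\mathcal O(\tau)$ of $\{Q_u:u\in U\}$ in the maximum norm.

**Step 4: the error.** In case (a), this set has positive distance from $Q_{u^*}$, independently of $\tau$. Fix $\tau$ small. The limiting error is then at least $c'/\alpha$, with $c'>0$ independent of $\alpha$. Taking $w=Ju^*/\alpha^2$ in (7) shows that $\mathcal E(\bar Q)=o(1)/\alpha$.

In case (b), the unscaled reward $r$ is the indicator of the source state. For small $\tau$, the limiting error is therefore at least $(u_N-2)\|r\|_\mu/\alpha$, whereas $\mathcal E(0)\le(\|r\|_\mu+o(1))/\alpha$.

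In both cases, a sufficiently small $\alpha$ proves the theorem. ∎

### B.4 Proof of Theorem 4.3

If $\gamma^2<pq$, then (2) makes $\Pi\mathcal H$ a contraction with the fixed factor $\gamma/\sqrt{pq}$. Each application requires rational linear algebra and, for $V_{\rm mix}$, linear programming. Iterating with polynomial precision proves (i).

If $\gamma^2<\min\{p,q\}$, then $\Pi\mathcal H$ maps the $L^2(\mu)$ ball of radius $\|r\|_\mu/(1-\gamma/\sqrt{\kappa(0)})$ in the linear class into itself. Brouwer's theorem gives existence in (ii).

For hardness, we use two published results.

- For some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of a polymatrix game with two actions per player and bounded payoffs is PPAD-hard (Rubinstein, 2018).
- Given rational $M$ and $v$, deciding whether there is $\xi\ge0$ with $M\xi+v\le0$ and $\xi^\top(M\xi+v)=0$ is NP-hard (Chung, 1989).

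**Gates.** Take $t_*=0$. For (iii), use $G=0$ and the matrix $f$ of Section B.2(b), so that $h(t)=t^+$.

For (ii), let $f$ be the indicator of the entry $(1,1)$, and let $G$ be the indicator of the rest of the first row. Then $\|f\|_\pi^2=pq<\gamma^2$. The pure max–min and min–max of $G+tf$ agree, so both backups give
$$h(t)=\min\{t^+,1\}.$$
Pairs with $G_{ab}\ne0$ have $f_{ab}=0$, so they lead to the root or to a state of scale zero. The $e_0$-component of each cascade's field is therefore a positive multiple of $1-u_0$. We first compute the other components at $u_0=1$.

**Links.** A link $(i,j,\pm)$ begins with one state whose action pairs all have feature $\pm\varsigma e_i$ and reward zero. It continues into a cascade of depth one in coordinate $j$. Its field is
$$(\pm\gamma h(u_j)-u_i)e_i-\|f\|_\pi^2u_je_j.$$

Given $M$ and $v$, include the link $(i,j,\operatorname{sign}M_{ij})$ with weight $|M_{ij}|/\gamma$, and the source $(e_i,v_i)$ with weight 1. The total field is $Mh(u)+v-Du$, where $h$ acts coordinatewise and $D$ is a positive diagonal matrix. Now add a depth-$K$ cascade in each coordinate $i$, with weight $D_{ii}/(S(\Gamma-1))$. The field becomes
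$$Mh(u)+v-\frac{\Gamma}{\Gamma-1}D\,(u-h(u)).\tag{8}$$
Since $K$ is constant, this game has a rational description of polynomial size.

**Part (iii).** If (8) vanishes, then $\xi=u^+$ solves the complementarity problem. Conversely, a solution $\xi$ gives the zero $u=\xi+\frac{\Gamma-1}{\Gamma}D^{-1}(M\xi+v)$.

**Part (ii).** Given a polymatrix game, let $\xi_i$ be the probability that player $i$ uses its first action. The payoff advantage of that action has the form $(M\xi+v)_i$. Build the game above from this $M$ and $v$.

Suppose $\|F(u)\|\le\epsilon$. The coefficient of $1-u_0$, the suppressed positive factor, and a Lipschitz constant of $F$ all have polynomial bit length. For a suitable $\epsilon$ of polynomial bit length, every coordinate of (8) thus has absolute value at most $\epsilon_0$.

Set $\xi=h(u)$. If $\xi_i>0$, then $u_i\ge\xi_i$, so $(M\xi+v)_i\ge-\epsilon_0$. If $\xi_i<1$, then $u_i\le\xi_i$, so $(M\xi+v)_i\le\epsilon_0$. Hence $\xi$ is an $\epsilon_0$-Nash equilibrium. ∎

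## C Supporting Lemmas

We use two published facts for a fixed depth, a fixed radius, and finitely many unit inputs.

1. With probability tending to one, $\nabla Q(x;\cdot)$ is $\tilde{\mathcal O}(m^{-1/2})$-Lipschitz on $S_\omega$ (Liu et al., 2020, Theorem 3.2). Hence $\ell_m=\tilde{\mathcal O}(m^{-1/2})$.
2. The initial outputs are bounded in probability, and $\langle\psi(x),\psi(x')\rangle\to\Theta(\langle\phi(x),\phi(x')\rangle)$ in probability (Jacot et al., 2018; Yang, 2020).

The limiting kernel is
$$\Theta=\sum_{l=1}^Lk_{l-1}\prod_{j=l}^L\dot k_j,\qquad k_0(\rho)=\rho,\qquad k_j(\rho)=\mathbb E[\sigma(X)\sigma(X')],\qquad\dot k_j(\rho)=\mathbb E[\sigma'(X)\sigma'(X')],$$
where $X,X'$ are centered jointly Gaussian variables with variance $k_{j-1}(1)$ and covariance $k_{j-1}(\rho)$.

Hermite expansion shows that these functions are power series with nonnegative coefficients. Their left derivatives at 1 are finite because $\sigma$ and $\sigma'$ are Lipschitz. Also, $\Theta(1)$ and $\Theta'(1)$ are at least $\prod_j\dot k_j(1)>0$.

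If $\sigma$ is not affine, then $\sigma'$ is not a polynomial, and $\Theta$ has infinitely many positive coefficients. For pairwise nonparallel inputs, high entrywise powers of their Gram matrix tend to the identity, so the limiting kernel matrix is positive definite. The wide networks of Theorem 4.2 then have linearly independent tangent features, with $\lambda_0$ bounded below uniformly in $m$ with high probability.

The last lemma is the standard Poisson-equation estimate (Benveniste et al., 1990).

**Lemma C.1.** Let $Y_t$ be a finite irreducible Markov chain. Let $\chi(v,y)$ be bounded by $C'$ and $C'$-Lipschitz in $v$, with stationary mean zero for each $v$. Suppose that $v_t$ is determined by $Y_0,\dots,Y_{t-1}$ and that $\|v_{t+1}-v_t\|\le C'\eta_t$, where $\eta_t$ is nonincreasing. With $A=\sum\eta_t^2$,
$$\Big|\mathbb E\sum_{t<T}\chi(v_t,Y_t)\Big|\le C\Big(1+\sum_{t<T}\eta_t\Big),\qquad\mathbb E\sup_T\Big|\sum_{t<T}\eta_t\chi(v_t,Y_t)\Big|\le C(\sqrt A+A),$$
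where $C$ depends only on $C'$ and the chain.

*Proof.* Let $P$ be the transition matrix. The equation $\chi=W-PW$ has a solution $W(v,\cdot)$ that is a fixed linear function of $\chi(v,\cdot)$. Thus $W$ is bounded and Lipschitz, and
$$\chi(v_t,Y_t)=\big[W(v_t,Y_{t+1})-PW(v_t,Y_t)\big]+\big[W(v_t,Y_t)-W(v_{t+1},Y_{t+1})\big]+\mathcal O(\eta_t).$$
The first bracket is a bounded martingale difference and the second telescopes, which proves the first bound. After multiplication by $\eta_t$, the first bracket contributes $\mathcal O(\sqrt A)$ by Doob's inequality. The second contributes $\mathcal O(\eta_0)=\mathcal O(\sqrt A)$ by summation by parts, and the remainder contributes $\mathcal O(A)$. ∎
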